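\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\ph}{\varphi}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{A variational approach to the quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional memoryless quantum channel can generate entanglement
at every rate below its coherent information. We derive this theorem from
the second derivative test. The decoder is chosen to maximize an overlap
with the desired final state. No small rotation improves it, and this
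forces the overlap to be close to one, by the argument Haagerup used for
the noncommutative little Grothendieck inequality. That argument takes a
few lines and is included. The remaining ingredients are the
Cauchy--Schwarz inequality and the law of large numbers. The proof uses no
random codes, decoupling, Uhlmann's theorem or Petz recovery map.
\end{abstract}

\section{Background and notation}\label{sec:intro}

The coherent information \cite{S96,SN96} is a lower bound on the quantum
capacity of a channel, by work of Lloyd \cite{L97}, Shor \cite{S02} and
Devetak \cite{D05}. Hayden, Horodecki, Winter and Yard \cite{HHWY} and,
independently, Klesse \cite{K07} simplified the proof. They compute a
second Haar moment to show that a random code is decoupled from the
environment, and then obtain a decoder from Uhlmann's theorem. Other
proofs appear in \cite{HLW,HSW,BDL,BCY}. The most direct recent ones, by
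Can and Wilde \cite{CW26} and by Cheng \cite{C26}, keep the Haar moment
and decode with the Petz map, whose error is controlled by trace
inequalities such as that of \cite{C23}. Each of these proofs draws a code
at random and estimates how it performs.

Here we examine a maximizer instead. For a fixed decoder, the best overlap
that the sender can achieve with a given final state is the length of a
vector, and this vector depends linearly on the decoding isometry. The
largest such length is bounded below by the noncommutative little
Grothendieck inequality of Pisier \cite{P78} and Haagerup \cite{H85}. Both
that inequality and its short proof are classical. The contribution of
this paper is to show that one substitution turns it into the coding
theorem, a use for which we know of no precedent.

This section states the theorem, in the form given in \cite{HHWY}, and
eliminates the encoding from the problem. Section~\ref{sec:oneshot} treats
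a single use of the channel, and Section~\ref{sec:iid} applies the result
to many uses. Section~\ref{sec:final} compares the argument with earlier
ones. All three lemmas are proved in the Appendix.

Hilbert spaces are complex and finite dimensional, and $AB$ means
$A\ox B$. Superscripts name the systems on which an object lives, and
identity operators on other systems are suppressed. The marginals of a
pure state $\ket{\ph}^{ABE}$ are written $\ph^{AB}$, $\ph^B$ and so on,
with von Neumann entropies $H(AB)$, $H(B)$ measured in bits. The symbol
$\|\cdot\|$ denotes the Euclidean norm of a row or column vector and the
operator norm of an operator.

Write a channel from $A'$ to $B$ as $\cN(\rho)=\Tr_E V\rho V^\dg$, with
$V\colon A'\to BE$ an isometry. Given an input density matrix $\ph^{A'}$
with purification $\ket{\ph}^{AA'}$, put
$\ket{\ph}^{ABE}=V\ket{\ph}^{AA'}$. The \emph{coherent information} is
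\[
 I_c(\ph,\cN)=H(B)-H(E)=H(B)-H(AB).
\]
Let $R$ and $\hR$ have dimension $d$, and let
$\ket{\Phi}=d^{-1/2}\sum_{r=1}^d\ket{r}^R\ket{r}^{\hR}$. An
\emph{entanglement generation code} of dimension $d$ for $\cN$ is a unit
vector $\ket{\Psi}^{RA'}$, the encoding, together with a channel $\cD$
from $B$ to $\hR$, the decoder. Its \emph{fidelity} is
\[
 F=\bra{\Phi}\,(\id^R\ox\cD\circ\cN)\bigl(\ket{\Psi}\bra{\Psi}\bigr)\,\ket{\Phi}.
\]
A $(Q,n,\epsilon)$ code is a code for $\cN^{\ox n}$ with
$d=\lceil 2^{nQ}\rceil$ and $F\ge1-\epsilon$. We call $Q$
\emph{achievable} when $(Q,n,\epsilon_n)$ codes exist with
$\epsilon_n\to0$.

\begin{theorem}[Quantum channel coding theorem]\label{thm:main}
For any channel $\cN$ between finite-dimensional systems and any input
density matrix $\ph^{A'}$, all rates $0\le Q<I_c(\ph,\cN)$ are achievable
for entanglement generation. Moreover, $\epsilon_n$ can be taken to decay
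exponentially in $n$.
\end{theorem}

Decoupling proofs choose the encoding and let it determine the decoder. We
go in the opposite direction. Fix a space $C$, which will be the
receiver's workspace, and a unit vector $\ket{\xi}^{CE}$. To each linear
operator $X\colon B\to\hR C$ associate the row vector
\begin{equation}\label{eq:u}
 u(X)=\bigl(\bra{\Phi}^{R\hR}\ox\bra{\xi}^{CE}\bigr)\,XV ,
\end{equation}
which acts on $RA'$. The map $u$ is linear.

\begin{lemma}[A decoder determines an encoding]\label{lem:code}
For every isometry $W\colon B\to\hR C$, there is a code of dimension $d$
for $\cN$ with $F\ge\|u(W)\|^2$.
\end{lemma}

\section{One-shot version}\label{sec:oneshot}

The next theorem produces a good code from any contraction $Z$ on $AB$
that nearly preserves the length of $\ket{\ph}^{ABE}$ and for which
$\Tr_AZ^\dg Z$ is much smaller than $1/d$.

\begin{theorem}[One-shot coding theorem]\label{thm:oneshot}
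Let $\ket{\ph}^{AA'}$ be a unit vector, let
$\ket{\ph}^{ABE}=V\ket{\ph}^{AA'}$, and let $Z$ be an operator on $AB$
with $\|Z\|\le1$. For every integer $d\ge1$, there is a code of dimension
$d$ for $\cN$ with
\begin{equation}\label{eq:oneshot}
 F\ \ge\ \frac{\bigl\|Z\ket{\ph}^{ABE}\bigr\|^2}{1+d\,\|\Tr_A Z^\dg Z\|}.
\end{equation}
\end{theorem}

We need a lower bound on the largest value of $\|u(W)\|$. The following
form of the little Grothendieck inequality (\cite[Appendix]{H85}; see also
\cite{P12}) gives one in terms of operators that need not be isometries.
It is proved by differentiating $\|u(e^{itG}W)\|^2$ twice, for Hermitian
$G$.

\begin{lemma}[Second derivative test]\label{lem:second}
Let $u$ be a linear map from the operators $B\to\hR C$ into a Hilbert
space. If $W$ is a local maximizer of $\|u(W)\|$ among isometries, then
every finite family of operators $Y_j\colon B\to\hR C$ satisfies
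\[
 \sum_j\|u(Y_j)\|^2\ \le\ \|u(W)\|^2
 \Bigl(\Bigl\|\sum_jY_jY_j^\dg\Bigr\|+\Bigl\|\sum_jY_j^\dg Y_j\Bigr\|\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Write $Z\ket{\ph}^{ABE}=s\ket{\xi}^{ABE}$, with $s\ge0$ and $\ket{\xi}$ a
unit vector. Define $u$ by \eqref{eq:u}, using this $\ket{\xi}$ and
$C=AB$. The isometries $B\to\hR AB$ form a nonempty compact set, so one of
them, $W$, maximizes $\|u(W)\|$.

Expand $\ket{\ph}^{AA'}=\sum_x\sqrt{p_x}\,\ket{x}^A\ket{v_x}^{A'}$, where
the $\ket{x}$ form an orthonormal basis of $A$, the $\ket{v_x}$ are unit
vectors and $\sum_xp_x=1$. For each $x$ and each $1\le r\le d$, define
$Y_{rx}\colon B\to\hR AB$ by
\[
 Y_{rx}\ket{b}^B=\ket{r}^{\hR}\ox Z\bigl(\ket{x}^A\ket{b}^B\bigr).
\]
This operator guesses $r$ and $x$ and then applies $Z$. Summing over the
guesses gives
\begin{equation}\label{eq:sums}
 \sum_{r,x}Y_{rx}Y_{rx}^\dg=\one^{\hR}\ox ZZ^\dg\le\one,
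 \qquad
 \sum_{r,x}Y_{rx}^\dg Y_{rx}=d\,\Tr_AZ^\dg Z .
\end{equation}
On the unit vector $\ket{r}^R\ket{v_x}^{A'}$, the row vector $u(Y_{rx})$
takes the value $a_x/\sqrt d$, where
$a_x=\bra{\xi}ZV\ket{x}^A\ket{v_x}^{A'}$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:signal}
 \sum_{r,x}\|u(Y_{rx})\|^2\ \ge\ \sum_x|a_x|^2
 \ \ge\ \Bigl|\sum_x\sqrt{p_x}\,a_x\Bigr|^2
 =\bigl|\bra{\xi}Z\ket{\ph}^{ABE}\bigr|^2=s^2 .
\end{equation}
Inserting \eqref{eq:sums} and \eqref{eq:signal} into
Lemma~\ref{lem:second} yields
\[
 s^2\le\|u(W)\|^2\bigl(1+d\,\|\Tr_AZ^\dg Z\|\bigr),
\]
and Lemma~\ref{lem:code} supplies the code.
\end{proof}

\section{Application to memoryless channels}\label{sec:iid}

For $n$ uses of the channel, $Z$ will be a product of two one-sided
typical projections \cite{S95}. Products of this kind are familiar from
classical communication over quantum channels \cite{Ho98,SW97}. Put
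$\ket{\ph_n}=(\ket{\ph}^{ABE})^{\ox n}$. For $\delta>0$, let
\begin{itemize}
\item $P$ project $A^nB^n$ onto the eigenspaces of $(\ph^{AB})^{\ox n}$
 with eigenvalue at least $2^{-n(H(AB)+\delta)}$;
\item $\Pi$ project $B^n$ onto the eigenspaces of $(\ph^{B})^{\ox n}$
 with eigenvalue at most $2^{-n(H(B)-\delta)}$.
\end{itemize}

\begin{lemma}[Typicality]\label{lem:typ}
There is a constant $c>0$, depending only on $\ket{\ph}^{ABE}$, such that
for all $n\ge1$ and $\delta>0$ both $\|(\one-P)\ket{\ph_n}\|$ and
$\|(\one-\Pi)\ket{\ph_n}\|$ are at most $e^{-cn\delta^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\delta>0$ by $H(B)-H(AB)=Q+3\delta$. Apply
Theorem~\ref{thm:oneshot} to the channel $\cN^{\ox n}$ and the vector
$(\ket{\ph}^{AA'})^{\ox n}$, with $Z=P\Pi$ and
$d=\lceil2^{nQ}\rceil\le2^{nQ+1}$.

By definition $P\le2^{n(H(AB)+\delta)}(\ph^{AB})^{\ox n}$. Since $\Pi$
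acts only on $B^n$,
\[
 \Tr_{A^n}Z^\dg Z=\Pi\,(\Tr_{A^n}P)\,\Pi
 \le2^{n(H(AB)+\delta)}\,\Pi\,(\ph^B)^{\ox n}\,\Pi
 \le2^{-n(Q+\delta)}\,\one .
\]
So the denominator in \eqref{eq:oneshot} is at most $1+2^{1-n\delta}$.

For the numerator, the identity $\one-Z=(\one-P)+P(\one-\Pi)$ and
Lemma~\ref{lem:typ} show that $s=\|Z\ket{\ph_n}\|$ lies between
$1-2e^{-cn\delta^2}$ and $1$. As $s^2\ge2s-1$, we obtain for every $n$ a
code with
\[
 F\ \ge\ \frac{s^2}{1+2^{1-n\delta}}\ \ge\ s^2-2^{1-n\delta}
 \ \ge\ 1-4e^{-cn\delta^2}-2^{1-n\delta}. \qedhere
\]
\end{proof}

\section{Final remarks}\label{sec:final}

The proof in \cite{HHWY} evaluates a two-copy Haar average by Schur's
lemma, passes from the Hilbert--Schmidt norm to the trace norm, transfers
the estimate from a truncated state to the true one, normalizes the random
encoding, converts trace distance to fidelity, and applies Uhlmann's
theorem. The proofs in \cite{CW26,C26} avoid several of these steps. They
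still need the two-copy average, and they must handle the code-dependent
inverse square root in the Petz map. None of these steps occurs above.
Their place is taken by the Taylor expansion in Lemma~\ref{lem:second} and
the two displays \eqref{eq:sums} and \eqref{eq:signal}. The encoding is a
unit vector and the decoder comes from an isometry from the outset, so
neither has to be repaired. The typical projections only select the target
$\ket{\xi}$ and the operators $Y_{rx}$, so the channel and its input are
never approximated.

Two further features of the argument have precedents. A target state in
which the receiver holds both $A$ and $B$ is used in state merging
\cite{HOW}. Optimizing the encoding for a fixed decoder is one half of the
numerical iteration of Reimpell and Werner \cite{RW}. Since
Lemma~\ref{lem:second} asks only for a local maximum, every local
maximizer of the particular function $\|u(W)\|$ used in
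Section~\ref{sec:oneshot} yields a code satisfying \eqref{eq:oneshot}. We
make no claim that one can be found efficiently.

Once optimized over $A$, $\ket{\ph}^{AA'}$ and $Z$, the bound
\eqref{eq:oneshot} is within a factor of two of the best possible
fidelity. Indeed, given a code $(\Psi,\cD)$ of dimension $d$ and fidelity
$F$, consider the usual test $T=(\id\ox\cD^*)(\ket{\Phi}\bra{\Phi})$,
where $\cD^*$ is the adjoint of $\cD$. This map is unital and completely
positive, so $0\le T\le\one$ and $\Tr_RT=\one/d$. With $A=R$,
$\ket{\ph}=\ket{\Psi}$ and $Z=\sqrt T$, the right side of
\eqref{eq:oneshot} equals $F/2$.

Applying Theorem~\ref{thm:main} to blocks of channel uses gives, as usual,
every rate below the regularized coherent information. The same rates are
achievable for transmitting quantum states, by the known equivalence of
the two tasks \cite{BKN,D05}. Random coding does give information beyond
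Theorem~\ref{thm:main} that is not recovered here. It provides ensembles
of codes with a controlled average input \cite{HHWY}, as well as explicit
decoders and sharper error bounds \cite{CW26,C26}.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Take $\cD(\rho)=\Tr_CW\rho W^\dg$, and choose a unit vector
$\ket{\Psi}^{RA'}$ with $u(W)\ket{\Psi}=\|u(W)\|$. The fidelity of this
code is the squared length of the vector
$\bra{\Phi}^{R\hR}\,WV\ket{\Psi}\in CE$. The component of that vector
along $\ket{\xi}$ is $u(W)\ket{\Psi}$, so $F\ge\|u(W)\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
This is Haagerup's argument \cite{H85}, written for isometries instead of
unitaries. On Hermitian operators $S$ acting on $\hR C$, define the
real-linear functional
\[
 f(S)=\operatorname{Re}\,\langle u(W),u(SW)\rangle .
\]
If $G$ is Hermitian, then $e^{itG}W$ is an isometry for all real $t$, and
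\[
 u(e^{itG}W)=u(W)+it\,u(GW)-\tfrac12t^2\,u(G^2W)+O(t^3).
\]
In the squared norm of this vector, the coefficient of $t^2$ is
$\|u(GW)\|^2-f(G^2)$. There is a local maximum at $t=0$, so
\begin{equation}\label{eq:hess}
 \|u(GW)\|^2\le f(G^2).
\end{equation}
In particular, $f$ is nonnegative on positive semidefinite operators.
Applied to $\|S\|\one-S$, this gives
$f(S)\le\|S\|f(\one)=\|S\|\,\|u(W)\|^2$.

Given $Y\colon B\to\hR C$, write $M=YW^\dg=G_1+iG_2$ with $G_1,G_2$
Hermitian. Because $W^\dg W=\one$, we have $Y=G_1W+iG_2W$ and
\[
 2G_1^2+2G_2^2=MM^\dg+M^\dg M=YY^\dg+WY^\dg YW^\dg .
\]
Therefore, by \eqref{eq:hess},
\[
 \|u(Y)\|^2\le2\|u(G_1W)\|^2+2\|u(G_2W)\|^2
 \le f(YY^\dg)+f(WY^\dg YW^\dg).
\]
Sum over $Y=Y_j$, and use $f(S)\le\|S\|\,\|u(W)\|^2$ for
$S=\sum_jY_jY_j^\dg$ and for $S=W(\sum_jY_j^\dg Y_j)W^\dg$. The latter has
the same norm as $\sum_jY_j^\dg Y_j$, which gives the claim.
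\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typ}]
Let $\lambda_k$ be the nonzero eigenvalues of $\ph^{AB}$, listed with
multiplicity. Draw $k_1,\dots,k_n$ independently from the distribution
$(\lambda_k)$. The variables $-\log_2\lambda_{k_i}$ have mean $H(AB)$, and
$\|(\one-P)\ket{\ph_n}\|^2$ is the probability that their average exceeds
$H(AB)+\delta$. In the same way, $\|(\one-\Pi)\ket{\ph_n}\|^2$ is the
probability that the corresponding average for $\ph^B$ falls below
$H(B)-\delta$. Both probabilities tend to zero by the law of large
numbers, which is all that achievability requires.

For the stated rate of decay, choose $L>0$ so that all these variables lie
in $[0,L]$. Hoeffding's inequality \cite{Hoe} says that an average of $n$
independent variables in $[0,L]$ deviates from its mean by at least
$\delta$, in a given direction, with probability at most
$e^{-2n\delta^2/L^2}$. So $c=1/L^2$ suffices.
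\end{proof}

\end{document}
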